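\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title[The inertial viscosity $K$-iteration with inertia larger than one]{Convex minimization using the inertial viscosity $K$-iteration with inertia larger than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inertial viscosity algorithm of Alt{\i}parmak and Karahan averages two forward-backward branches with weights $1-\alpha_n$ and $\alpha_n$, and then takes two plain steps. Only the second branch contains the inertial parameter $\theta_n$. We ask how large $\theta_n$ may be without a safeguard, and what the two plain steps are for. For convex minimization in a Hilbert space, with step sizes at most $1/L$, we prove strong convergence when $\sup_n\alpha_n\theta_n<1$. This bound is sharp and admits $\theta_n>1$. Without viscosity, the choice $\alpha_n\theta_n=(n-1)/(n+2)$ gives the rate $O(1/n^2)$. Two is the least number of plain steps for which the convergence theorem holds: the corresponding $S$ and Picard-$S$ algorithms can cycle in the plane. We also show that the theorem fails for monotone inclusions, and we apply it to image restoration.
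\end{abstract}

\maketitle

\section{Introduction}

In image restoration one has to recover an image $x$ from a blurred and noisy observation $\upsilon=Ax+b$. A usual estimate of $x$ is a minimizer of $\frac12\|Ax-\upsilon\|_2^2+\tau\|x\|_1$. This is an instance of the problem
\begin{equation}\label{P}
\min_{x\in H}F(x),\qquad F=h+g.
\end{equation}
Here $H$ is a real Hilbert space, $h$ is convex with an $L$-Lipschitz gradient, $L>0$, and $g$ is proper, convex and lower semicontinuous. We always assume that the solution set $\Pi$ is nonempty. It is the fixed point set of each of the mappings
\[
T_n=\prox_{\lambda_ng}(I-\lambda_n\nabla h),\qquad \lambda_n>0,
\]
and $x_{n+1}=T_nx_n$ is the forward-backward algorithm \cite{LM}. Its inertial form is
\begin{equation}\label{ifb}
x_{n+1}=T_n\big(x_n+\theta_n(x_n-x_{n-1})\big).
\end{equation}
In 2009, Beck and Teboulle \cite{BT} obtained the rate $O(1/n^2)$ for \eqref{ifb} with Nesterov's parameters $\theta_n\to1$. Johnstone and Moulin \cite{JM} treated arbitrary $\theta_n\in[0,\theta]$ with $\theta<1$, and Li and Wang \cite{LW} recently gave linear rates for every constant $\theta<1$ under strong convexity. Polyak's heavy ball method adds the inertial term after the step:
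\begin{equation}\label{hb}
x_{n+1}=T_nx_n+\theta_n(x_n-x_{n-1}).
\end{equation}
Lessard et al.\ \cite{LRP} and Goujaud et al.\ \cite{GTD} showed that it can cycle on convex functions with parameters that are safe for quadratics. Cortild and Peypouquet \cite{CP} combined both kinds of inertia in one Krasnosel'ski\u{\i}--Mann step. Their two inertial parameters lie in $[0,1]$, and their condition involves a weighted mean of the squares of these parameters.

In 2021, Alt{\i}parmak and Karahan \cite{AK} combined inertia with Moudafi's viscosity method \cite{Mo} and the $K$-iteration of Hussain et al.\ \cite{HUA}. Their algorithm is the case $m=2$ of
\begin{equation}\label{alg}
\left\{
\begin{array}{l}
z_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=(1-\beta_n)z_n+\beta_nT_nz_n,\\
w_n=(1-\alpha_n)T_nx_n+\alpha_nT_ny_n,\\
x_{n+1}=(1-\gamma_n)T_n^mw_n+\gamma_nf(\omega_n),\qquad n\ge1,
\end{array}\right.
\end{equation}
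where $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\theta_n\ge0$ and $f$ is a contraction. Here $\omega_n$ is the last point to which $T_n$ is applied, that is, $\omega_n=T_n^{m-1}w_n$ if $m\ge1$ and $\omega_n=y_n$ if $m=0$. The cases $m=0$ and $m=1$ come in the same way from the $S$-iteration \cite{AOS} and the Picard-$S$ iteration \cite{GK}. The analysis in \cite{AK} uses the safeguard
\begin{equation}\label{safe}
\theta_n=\min\big\{\theta,\ \eta_n\gamma_n/\|x_n-x_{n-1}\|\big\},\qquad\eta_n\to0,
\end{equation}
which turns the inertial term into a negligible error. The experiments there take $\eta_n=10^{20}/n$, so that the safeguard is in effect switched off.

A peculiarity of \eqref{alg} is that $w_n$ contains $T_nx_n$ and not $T_nz_n$. If $T_n$ is affine and $\beta_n=0$, then $w_n$ is the step \eqref{ifb} with the inertial parameter $\alpha_n\theta_n$. This leads to the following question.

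\begin{quote}
\emph{Without the safeguard, does the product $\alpha_n\theta_n$ govern Algorithm \eqref{alg} on all convex problems, as it does on quadratic ones?}
\end{quote}

There are two reasons for doubt. First, the usual estimate for \eqref{ifb}, applied to each branch, requires $\alpha_n\theta_n^2\le1$. When $\sup\alpha_n<1$, as in \cite{AK}, this keeps $\alpha_n\theta_n$ away from $1$ and rules out acceleration (Theorem \ref{fast}(2)). Second, if $I-T_n$ is bounded and $\alpha_n\to0$ with $\alpha_n\theta_n$ fixed, then $w_n$ becomes the heavy ball step \eqref{hb}.

In this paper, we show that the answer is yes for $m\ge2$ and no for $m\le1$. So the $K$-iteration is the shortest member of this family for which the product decides. The reason is a balance between two terms. Forming $w_n$ raises a suitable energy by at most twice the squared norm of a subgradient, however large $\theta_n$ is (Lemma \ref{key}), while $m$ plain steps supply a term of the same kind with the coefficient $m^2/2$ (Lemma \ref{msteps}). We know of no earlier convergence result for \eqref{alg} without a safeguard when $\alpha_n<1$.

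The paper is arranged in the following way. Section 2 contains the lemmas. In Section 3, we prove strong convergence and the accelerated rate, and we construct the cycles. Section 4 deals with monotone inclusion, convex minimization and image restoration problems.

\section{Preliminaries}

Throughout, we subtract a constant from $F$ so that $\min F=0$. The set $\Pi$ is closed and convex. For a contraction $f$ there is a unique point $x^*=P_\Pi f(x^*)$, and it satisfies
\begin{equation}\label{vi}
\ip{f(x^*)-x^*}{p-x^*}\le0\qquad\text{for all }p\in\Pi .
\end{equation}
For $\lambda_n\le1/L$ the mapping $T_n$ is nonexpansive, see \cite{BC}.

\begin{lemma}\cite{BC}\label{basic}
Let $u,v\in H$ and $t\in\mathbb R$.
\begin{enumerate}
\item $\|u+v\|^2\le\|u\|^2+2\ip{v}{u+v}$.
\item $\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2$.
\item If $\psi$ is convex with a $1$-Lipschitz gradient, then so is $\frac12\|\cdot\|^2-\psi$, and
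\[
\psi(v)\ge\psi(u)+\ip{\nabla\psi(u)}{v-u}+\tfrac12\|\nabla\psi(v)-\nabla\psi(u)\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\cite{Xu}\label{xu}
Let $W_n\ge0$ and $W_{n+1}\le(1-\delta_n)W_n+\delta_nr_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup r_n\le0$. Then $W_n\to0$.
\end{lemma}

In the rest of this section, $\nabla h$ is $1$-Lipschitz and $T=\prox_g(I-\nabla h)$. A step size $\lambda\le1/L$ is reduced to this case by passing to $\lambda h$ and $\lambda g$. We put
\[
G=I-T,\qquad Q=I-\nabla h,\qquad Su=Qu-QTu,
\]
\[
M_u(v)=g(v)+h(u)+\ip{\nabla h(u)}{v-u}+\tfrac12\|v-u\|^2,\qquad\varphi(u)=\min M_u=M_u(Tu).
\]
The function $\varphi$ is the forward-backward envelope \cite{STP}. The next two lemmas are of a known type. Refined descent inequalities of this kind appear in \cite{THG,TV}, and for $h=0$ Lemma \ref{msteps} is due to G\"uler \cite{Gu}. We prove the forms that we need.

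\begin{lemma}\label{one}
Let $u,v\in H$.
\begin{enumerate}
\item $\varphi(u)+\frac12\|Tu-v\|^2+\frac12\|\nabla h(u)-\nabla h(v)\|^2\le F(v)+\frac12\|u-v\|^2$.
\item If $s\in\partial F(v)$, then $\varphi(u)\ge F(v)+\ip{s}{Tu-v}+\frac12\|Gu-\nabla h(u)+\nabla h(v)\|^2$.
\item $Su\in\partial F(Tu)$, $\|Su\|\le\|Gu\|$ and $F(Tu)+\frac12\|Su\|^2\le\varphi(u)\le F(u)-\frac12\|Gu\|^2$.
\item If $s\in\partial F(u)$, then $\ip{s-Gu}{Gu}\ge0$. In particular, $\|Gu\|\le\|s\|$.
\item If $y=u-\beta Gu$ with $\beta\in[0,1]$, then $\varphi(u)\ge\varphi(y)+\frac12\|Qu-Qy\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Strong convexity gives $\varphi(u)+\frac12\|Tu-v\|^2\le M_u(v)$. Now apply Lemma \ref{basic}(3) to $h$.

(2) Into $\varphi(u)=g(Tu)+h(u)-\ip{\nabla h(u)}{Gu}+\frac12\|Gu\|^2$ insert the bounds
\begin{align*}
g(Tu)&\ge g(v)+\ip{s-\nabla h(v)}{Tu-v},\\
h(u)&\ge h(v)+\ip{\nabla h(v)}{u-v}+\tfrac12\|\nabla h(u)-\nabla h(v)\|^2 .
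\end{align*}

(3) The first two claims hold because $Qu-Tu\in\partial g(Tu)$ and $Q$ is nonexpansive. The last one follows from (2) with $v=Tu$, $s=Su$, and from (1) with $v=u$.

(4) We have $s-\nabla h(u)\in\partial g(u)$ and $Gu-\nabla h(u)\in\partial g(Tu)$, and $\partial g$ is monotone.

(5) Let $q=\frac12\|\cdot\|^2-h$ and $D(v,u)=q(v)-q(u)-\ip{Qu}{v-u}$, so that $M_u(v)=F(v)+D(v,u)$. Since $\varphi(y)\le M_y(Tu)$,
\[
\varphi(u)-\varphi(y)\ge D(Tu,u)-D(Tu,y)=D(y,u)+\ip{Qu-Qy}{y-Tu}.
\]
We may assume that $\beta>0$. Then $y-Tu$ is a nonnegative multiple of $u-y$, so the inner product is nonnegative. Lemma \ref{basic}(3), applied to $q$, finishes the proof.
\end{proof}

\begin{lemma}\label{msteps}
Let $m\ge1$, $w\in H$ and $s=ST^{m-1}w\in\partial F(T^mw)$. Then, for all $v\in H$,
\[
mF(T^mw)+\tfrac{m^2}{2}\|s\|^2+\tfrac12\|T^mw-v\|^2\le mF(v)+\tfrac12\|w-v\|^2 .
\]
\end{lemma}

\begin{proof}
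By Lemma \ref{one}(3) and (4), $\|GT^jw\|\ge\|ST^jw\|\ge\|GT^{j+1}w\|$. So $\|GT^jw\|\ge\|ST^jw\|\ge\|s\|$ for $0\le j<m$, and Lemma \ref{one}(3) gives $\varphi(T^jw)\ge F(T^mw)+(m-j-\frac12)\|s\|^2$. Now add the inequalities of Lemma \ref{one}(1) for $u=w,Tw,\dots,T^{m-1}w$.
\end{proof}

The following two lemmas are the new part of the argument. The first one concerns the extrapolated branch.

\begin{lemma}\label{branch}
Let $\beta\in[0,1]$, $y=(1-\beta)z+\beta Tz$, $s\in\partial F(x)$ and $p\in\Pi$. Then
\begin{gather}
\tfrac12\|Ty-x\|^2+\ip{s}{Ty-x}+\beta\big(F(Ty)-F(x)\big)+\tfrac16\|z-Ty\|^2\le\tfrac12\|z-x\|^2,\label{U}\\
\tfrac12\|Ty-p\|^2+(1+\beta)F(Ty)\le\tfrac12\|z-p\|^2.\label{Up}
\end{gather}
\end{lemma}

\begin{proof}
Put $A_u=\nabla h(u)-\nabla h(x)$. We expand $\|y-x\|^2$ by Lemma \ref{basic}(2) and use Lemma \ref{one}(1) at $z$ and at $y$. This gives
\begin{multline*}
\tfrac12\|Ty-x\|^2+\beta\big(\varphi(z)-F(x)\big)+\varphi(y)-F(x)\\
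+\tfrac12\big(\beta(1-\beta)\|Gz\|^2+\beta\|A_z\|^2+\|A_y\|^2\big)\le\tfrac12\|z-x\|^2 .
\end{multline*}
Since $\varphi(z)\ge\varphi(y)\ge F(Ty)$, the case $x=p$ gives \eqref{Up}. Next, by Lemma \ref{one}(5) and (2),
\[
\varphi(z)\ge F(Ty)+\tfrac12\|Qz-Qy\|^2,\qquad\varphi(y)-F(x)\ge\ip{s}{Ty-x}+\tfrac12\|Gy-A_y\|^2 .
\]
Hence \eqref{U} holds with $N/2$ in place of $\frac16\|z-Ty\|^2$, where
\[
N=\beta(1-\beta)\|Gz\|^2+\beta\|Qz-Qy\|^2+\beta\|A_z\|^2+\|A_y\|^2+\|Gy-A_y\|^2 .
\]
As $Qz-Qy=\beta Gz-A_z+A_y$, we can write
\[
z-Ty=\beta Gz+Gy=\beta(1-\beta)Gz+\beta(Qz-Qy)+\beta A_z+(1-\beta)A_y+(Gy-A_y).
\]
By the Cauchy--Schwarz inequality,
\[
\|z-Ty\|^2\le\big(\beta(1-\beta)+2\beta+(1-\beta)^2+1\big)N=(2+\beta)N\le3N.\qedhere
\]
\end{proof}

\begin{lemma}\label{key}
Let $s\in\partial F(x)$, $F(x')<\infty$ and $d=x-x'$. Let $\alpha\in(0,1]$, $\beta\in[0,1]$, $\kappa=\alpha\beta$ and $\nu=\alpha\theta\in[0,1]$. Put
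\[
z=x+\theta d,\qquad y=(1-\beta)z+\beta Tz,\qquad w=(1-\alpha)Tx+\alpha Ty .
\]
Then $\|w-x\|\le\|d\|+2\|s\|$, and the following hold.
\begin{enumerate}
\item For every $\mu\in[\nu,1]$,
\[
\tfrac12\|w-x\|^2+\kappa\big(F(w)-F(x)\big)\le\tfrac{\mu^2}2\|d\|^2+\mu\big(F(x')-F(x)\big)+\big(2-\tfrac\alpha6\big)\|s\|^2 .
\]
\item If $0\le\tau\le\alpha^2/4$, $p\in\Pi$ and $v=(1-\tau)x+\tau p$, then
\[
\tfrac12\|w-v\|^2+(\kappa+\tau)F(w)\le\tfrac12\|x+\nu d-v\|^2+(1-\tau)\Big[\kappa F(x)+\nu\big(F(x')-F(x)\big)+2\|s\|^2\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e=\alpha(Ty-x)$, so that $w-x=e-(1-\alpha)Gx$ and $\alpha(z-Ty)=\nu d-e$. Since $T$ is nonexpansive, $\|Ty-x\|\le\|y-x\|+\|Gx\|\le\|z-x\|+2\|Gx\|$. As $\|Gx\|\le\|s\|$, we get
\begin{equation}\label{e}
\|e\|\le\nu\|d\|+2\alpha\|s\|,
\end{equation}
and the bound for $\|w-x\|$ follows.

Let $\delta=\ip{s-Gx}{Gx}\ge0$ and $s_c=Gx+c(s-Gx)$ for $c\in[0,1]$. By Lemma \ref{one}(2) and (1),
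\[
F(x)-\ip{s}{Gx}+\tfrac12\|Gx\|^2\le\varphi(x)\le F(x')+\ip{Gx}{d}-\tfrac12\|Gx\|^2 .
\]
Thus $\ip{Gx}{d}\ge F(x)-F(x')-\delta$. We also have $\ip sd\ge F(x)-F(x')$ and $\|Gx\|^2\le\|s\|^2-2\delta$. Therefore
\[
\ip{s_c}{d}\ge F(x)-F(x')-(1-c)\delta,\qquad\|s_c\|^2\le\|s\|^2-2(1-c)\delta .
\]
For $t\in[0,1]$ and $\chi\in(0,1]$, Young's inequality and these two bounds give
\begin{align}
-\ip{s_c}{e}-\tfrac\chi6\|td-e\|^2&\le-t\ip{s_c}{d}+\tfrac3{2\chi}\|s_c\|^2\notag\\
&\le t\big(F(x')-F(x)\big)+\tfrac3{2\chi}\|s\|^2.\label{young}
\end{align}

Now put $\Delta=F(Ty)-F(x)$ and
\[
\Sigma=\tfrac{\nu^2}2\|d\|^2-\tfrac12\|e\|^2-\alpha\ip{Gx}{e}-\alpha\kappa\Delta .
\]
Inequality \eqref{U} multiplied by $\alpha^2$, and the convexity of $F$ with $F(Tx)\le F(x)$, show that
\begin{equation}\label{sig}
\Sigma\ge\tfrac16\|\nu d-e\|^2+\alpha\ip{s-Gx}{e},\qquad\alpha\Delta\ge F(w)-F(x).
\end{equation}
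Expanding $\|w-x\|^2$, we find the identity
\begin{equation}\label{I1}
\tfrac12\|w-x\|^2+\alpha\kappa\Delta=\tfrac{\nu^2}2\|d\|^2-\Sigma-\ip{Gx}{e}+\tfrac12(1-\alpha)^2\|Gx\|^2 .
\end{equation}

(1) Let $\psi(t)=\frac{t^2}2\|d\|^2-\frac16\|td-e\|^2$. By \eqref{sig} and \eqref{I1}, the left side of (1) is at most $\psi(\nu)-\ip{s_\alpha}{e}+\frac12(1-\alpha)^2\|s\|^2$. By \eqref{e},
\begin{align*}
\psi(\nu)-\psi(\mu)&=-\tfrac13(\mu-\nu)\big((\mu+\nu)\|d\|^2+\ip de\big)\\
&\le\tfrac13(\mu-\nu)\|d\|\big(2\alpha\|s\|-\mu\|d\|\big)\le\tfrac{\alpha^2}3\|s\|^2 .
\end{align*}
It remains to use \eqref{young} with $c=\alpha$, $t=\mu$, $\chi=1$, and to note that $\frac32+\frac12(1-\alpha)^2+\frac{\alpha^2}3\le2-\frac\alpha6$.

(2) Let $\bar z=x+\nu d=(1-\alpha)x+\alpha z$. We expand $\|w-p\|^2$ and $\|\bar z-p\|^2$ by Lemma \ref{basic}(2). Then we use \eqref{Up}, the inequality $\frac12\|Tx-p\|^2+F(Tx)\le\frac12\|x-p\|^2$ and the convexity of $F$. Since $\alpha(Ty-Tx)=e+\alpha Gx$, we obtain
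\[
\tfrac12\|w-p\|^2+F(w)+\kappa F(Ty)\le\tfrac12\|\bar z-p\|^2+\tfrac{1-\alpha}{2\alpha}\big(\nu^2\|d\|^2-\|e+\alpha Gx\|^2\big).
\]
The last term is at most $\frac{1-\alpha}\alpha(\Sigma+\alpha\kappa\Delta)$. Hence
\begin{equation}\label{I2}
\tfrac12\|w-p\|^2+F(w)+\kappa F(x)+\alpha\kappa\Delta\le\tfrac12\|\bar z-p\|^2+\tfrac{1-\alpha}\alpha\Sigma .
\end{equation}
We add $1-\tau$ times \eqref{I1} to $\tau$ times \eqref{I2}. Since $\|w-v\|^2-\|\bar z-v\|^2$ is affine in $v$, the second part of \eqref{sig} gives
\begin{multline*}
\tfrac12\|w-v\|^2+(\kappa+\tau)F(w)\le\tfrac12\|\bar z-v\|^2\\
+(1-\tau)\Big[\kappa F(x)-\chi\Sigma-\ip{Gx}{e}+\tfrac12(1-\alpha)^2\|s\|^2\Big],\qquad\chi=1-\frac{\tau(1-\alpha)}{\alpha(1-\tau)} .
\end{multline*}
From $\tau\le\alpha^2/4$ we get $1-\frac\alpha4\le\chi\le1$, and so $\frac1\chi\le1+\frac\alpha3$. By \eqref{sig} and by \eqref{young} with $c=\chi\alpha$, $t=\nu$,
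\[
-\chi\Sigma-\ip{Gx}{e}\le\nu\big(F(x')-F(x)\big)+\tfrac{3+\alpha}2\|s\|^2 .
\]
Since $\frac{3+\alpha}2+\frac12(1-\alpha)^2\le2$, the proof is complete.
\end{proof}

\section{Main Results}

In this section, we write $\nu_n=\alpha_n\theta_n$ and $\kappa_n=\alpha_n\beta_n$. We begin with strong convergence. No monotonicity or summability is required of $\theta_n$, and it may depend on the iterates.

\begin{theorem}\label{main}
Let $m\ge2$, let $f:H\to H$ be a $k$-contraction, and let $\{x_n\}$ be generated by \eqref{alg} from $x_0,x_1\in H$. Suppose that, for some constants $a$, $\mu$ and $\ell$,
\begin{enumerate}
\item $\alpha_n\ge a>0$ and $\alpha_n\theta_n\le\mu<1$,
\item $0<\ell\le\lambda_n\le1/L$, $\lambda_{n+1}-\lambda_n\to0$ and $\alpha_{n+1}\beta_{n+1}-\alpha_n\beta_n\to0$,
\item $\gamma_n\to0$ and $\sum_{n=1}^\infty\gamma_n=\infty$.
\end{enumerate}
Then $\{x_n\}$ converges strongly to the solution $x^*=P_\Pi f(x^*)$ of \eqref{P}.
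\end{theorem}

\begin{proof}
Below, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Put
\[
u_{n+1}=T_n^mw_n,\qquad\xi_{n+1}=x_{n+1}-u_{n+1}=\gamma_n\big(f(\omega_n)-u_{n+1}\big).
\]
Let $s_{n+1}\in\partial F(u_{n+1})$ be such that $\lambda_ns_{n+1}$ is the subgradient given by Lemma \ref{msteps} for $\lambda_nF$. We write
\begin{gather*}
d_n=u_n-u_{n-1},\qquad F_n=F(u_n),\qquad\Phi_n=\|x_n-x^*\|^2,\qquad\Xi_n=\|\xi_n\|^2+\|\xi_{n-1}\|^2,\\
R_n=\|d_n\|^2+\|s_n\|^2+F_n+F_{n-1}+\Xi_n .
\end{gather*}
Note that $\|x_n-x_{n-1}\|^2\le3(\|d_n\|^2+\Xi_n)$.

First, we prove an energy estimate. Let $\hat w_n$ be defined like $w_n$, but from $u_n,u_{n-1}$ in place of $x_n,x_{n-1}$. Since $T_n$ is nonexpansive and $\nu_n\le1$,
\[
\varepsilon_n:=\|w_n-\hat w_n\|\le2\|\xi_n\|+\|\xi_{n-1}\| .
\]
We have $m^2/2\ge2$. So Lemma \ref{msteps} with $v=u_n$ and with $v=\hat w_n$, and Lemma \ref{key}(1), give
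\begin{align*}
m\lambda_nF_{n+1}+2\lambda_n^2\|s_{n+1}\|^2+\tfrac12\|d_{n+1}\|^2&\le m\lambda_nF_n+\tfrac12\big(\|\hat w_n-u_n\|+\varepsilon_n\big)^2,\\
\kappa_n\lambda_nF_{n+1}&\le\kappa_n\lambda_nF(\hat w_n)+\tfrac12\varepsilon_n^2,\\
\tfrac12\|\hat w_n-u_n\|^2+\kappa_n\lambda_n\big(F(\hat w_n)-F_n\big)&\le\tfrac{\mu^2}2\|d_n\|^2+\mu\lambda_n(F_{n-1}-F_n)+\big(2-\tfrac a6\big)\lambda_n^2\|s_n\|^2 .
\end{align*}
Put $\rho_n=(m+\kappa_n)\lambda_n$ and
\[
E_{n+1}=\rho_nF_{n+1}+\mu\lambda_nF_n+2\lambda_n^2\|s_{n+1}\|^2+\tfrac12\|d_{n+1}\|^2 .
\]
Adding the three inequalities and using $\|\hat w_n-u_n\|\le\|d_n\|+2\lambda_n\|s_n\|$, we get
\[
E_{n+1}\le\rho_nF_n+\mu\lambda_nF_{n-1}+\big(2-\tfrac a6\big)\lambda_n^2\|s_n\|^2+\tfrac{\mu^2}2\|d_n\|^2+\varepsilon_n\big(\|d_n\|+2\lambda_n\|s_n\|\big)+\varepsilon_n^2 .
\]
By condition (2), $\mu<1$ and Young's inequality, it follows that
\begin{equation}\label{E}
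E_{n+1}\le E_n-c\big(\|d_n\|^2+\|s_n\|^2\big)+o(1)(F_n+F_{n-1})+C\Xi_n .
\end{equation}

Secondly, we estimate the distance to $x^*$. By Lemma \ref{basic}(2) and $\theta_n\le1/a$,
\[
\|w_n-x^*\|^2\le(1-\alpha_n)\Phi_n+\alpha_n\|z_n-x^*\|^2\le\Phi_n+\nu_n(\Phi_n-\Phi_{n-1})+C\big(\|d_n\|^2+\Xi_n\big).
\]
Lemma \ref{msteps} for $m-1$ steps, together with $F(\omega_n)\ge F_{n+1}$, gives
\[
\|\omega_n-x^*\|^2+2\ell F_{n+1}\le\|w_n-x^*\|^2 .
\]
The vector $x_{n+1}-x^*-\gamma_n(f(x^*)-x^*)$ has norm at most $(1-(1-k)\gamma_n)\|\omega_n-x^*\|$. So, by Lemma \ref{basic}(1),
\[
\Phi_{n+1}\le\big(1-(1-k)\gamma_n\big)\|\omega_n-x^*\|^2+2\gamma_n\ip{f(x^*)-x^*}{x_{n+1}-x^*}.
\]
Put $\Psi_n=(1-k)\Phi_n-2\ip{f(x^*)-x^*}{x_n-x^*}$ and $\gamma_n'=\gamma_n/(1-(1-k)\gamma_n)$. The last three displays yield
\begin{equation}\label{dist}
\Phi_{n+1}-\Phi_n-\nu_n(\Phi_n-\Phi_{n-1})+2\ell F_{n+1}+\gamma_n'\Psi_{n+1}\le C\big(\|d_n\|^2+\Xi_n\big).
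\end{equation}
Following Attouch and Cabot \cite{AC}, let $t_n=1+\nu_n+\nu_n\nu_{n+1}+\cdots$. Then $1\le t_n\le1/(1-\mu)$ and $t_n-1=\nu_nt_{n+1}$. Set $V_n=\Phi_n+(t_n-1)(\Phi_n-\Phi_{n-1})$ and $\sigma_n=t_{n+1}\gamma_n'$, so that $\gamma_n\le\sigma_n\le C\gamma_n$. Multiplying \eqref{dist} by $t_{n+1}$, we obtain
\begin{equation}\label{V}
V_{n+1}+2\ell F_{n+1}+\sigma_n\Psi_{n+1}\le V_n+C\big(\|d_n\|^2+\Xi_n\big).
\end{equation}
Also, $|\Phi_n-\Phi_{n-1}|\le2\Phi_n^{1/2}\|x_n-x_{n-1}\|+\|x_n-x_{n-1}\|^2$, and hence
\begin{equation}\label{Vb}
|V_n-\Phi_n|\le\tfrac12\Phi_n+C\big(\|d_n\|^2+\Xi_n\big).
\end{equation}

Next, we combine the two estimates. Let
\[
\widetilde W_n=V_n+K_1E_n+\ell(2F_n+F_{n-1})+K_2\big(2\|\xi_n\|^2+\|\xi_{n-1}\|^2\big).
\]
The increments of the last two terms are $\ell(2F_{n+1}-F_n-F_{n-1})$ and $K_2(2\|\xi_{n+1}\|^2-\Xi_n)$. We choose $K_1$ large and then $K_2$ large. By \eqref{E}, \eqref{V} and \eqref{Vb}, there is $c_0>0$ such that, for large $n$,
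\begin{gather*}
\widetilde W_{n+1}+\sigma_n\Psi_{n+1}\le\widetilde W_n-c_0R_n+2K_2\|\xi_{n+1}\|^2,\\
2c_0(\Phi_n+R_n)\le\widetilde W_n\le C(\Phi_n+R_n).
\end{gather*}
Put $W_n=\widetilde W_n-c_0R_n$. Then $c_0(\Phi_n+R_n)\le W_n\le C(\Phi_n+R_n)$. Moreover,
\[
\|\xi_{n+1}\|\le\gamma_n\big(2\|w_n-x^*\|+\|f(x^*)-x^*\|\big),\qquad\|w_n-x^*\|\le\Phi_n^{1/2}+\|x_n-x_{n-1}\| .
\]
So we arrive at
\begin{equation}\label{W}
W_{n+1}+c_0R_{n+1}+\sigma_n\Psi_{n+1}\le W_n+C\sigma_n^2(1+W_n).
\end{equation}

Now we show that $\{x_n\}$ is bounded. We have $\Psi_{n+1}\ge\frac{1-k}2\Phi_{n+1}-C$ and $\sigma_n\to0$. Thus \eqref{W} gives, for some $c_1>0$ and all large $n$,
\[
(1+2c_1\sigma_n)W_{n+1}\le(1+c_1\sigma_n)W_n+C\sigma_n .
\]
Hence $W_{n+1}\le\max\{W_n,C/c_1\}$, so $\{W_n\}$ and $\{x_n\}$ are bounded.

Finally, we prove that $x_n\to x^*$. By \eqref{W}, there is $c_2>0$ with $(1+c_2\sigma_n)W_{n+1}\le W_n+\sigma_nr_n$, where $r_n=0$ if $\sigma_n=0$, and otherwise
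\[
r_n=2\ip{f(x^*)-x^*}{x_{n+1}-x^*}-\frac{c_0}{2\sigma_n}R_{n+1}+C\sigma_n .
\]
Suppose that $r_n\ge\varepsilon>0$ along a subsequence. Along it, $R_{n+1}\le C\sigma_n\to0$, and we may assume that $x_{n+1}\rightharpoonup p$. Then $u_{n+1}\rightharpoonup p$ and $F(u_{n+1})\to0$, so $p\in\Pi$ by weak lower semicontinuity. This gives $\varepsilon\le2\ip{f(x^*)-x^*}{p-x^*}$, which contradicts \eqref{vi}. Therefore $\limsup r_n\le0$. Lemma \ref{xu} with $\delta_n=c_2\sigma_n/(1+c_2\sigma_n)$ shows that $W_n\to0$, and so $x_n\to x^*$.
\end{proof}

The product $\alpha_n\theta_n$ also governs acceleration. The proof below extends the Lyapunov argument of \cite{BT}. As in the heavy ball analysis of \cite{GFJ}, the energy contains the previous function value.

\begin{theorem}\label{fast}
Let $m\ge2$, $\gamma_n=0$, $\lambda_n=\lambda\in(0,1/L]$ and $x_0=x_1$ in \eqref{alg}. Let $R$ be the distance from $x_1$ to $\Pi$.
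\begin{enumerate}
\item Suppose that $\alpha_n\ge a>0$, that $\alpha_n\beta_n=\kappa$ is constant and that $\alpha_n\theta_n=\frac{n-1}{n+2}$. Then, with an absolute constant $C$,
\[
F(x_n)-\min F\le\frac{CR^2}{a^4m\lambda n^2}\qquad\text{for all }n\ge2 .
\]
\item Suppose that $\alpha_n\theta_n\le\mu<1$. Then for all $N\ge1$ and $R>0$ there is a problem \eqref{P} on $\mathbb R$ with
\[
F(x_N)-\min F\ge\frac{(1-\mu)R^2}{4(m+2)\lambda N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may take $\lambda=1$, and all constants $C$ below are absolute. Put $p=P_\Pi x_1$, $\rho=m+\kappa$, $F_n=F(x_n)$, $d_n=x_n-x_{n-1}$ and $s_{n+1}=ST^{m-1}w_n$. We have $\|w_1-p\|\le R$ and $\|w_2-p\|\le\frac32R$. So Lemma \ref{msteps} gives $mF_n+\|s_n\|^2+\|x_n-p\|^2\le CR^2$ for $n=2,3$.

By Lemma \ref{msteps} with $v=x_n$, Lemma \ref{key}(1) with $\mu=1$, and $F(w_n)\ge F_{n+1}$, the sequence
\[
\rho F_n+F_{n-1}+2\|s_n\|^2+\tfrac12\|d_n\|^2,\qquad n\ge3,
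\]
is nonincreasing. Hence it is at most $CR^2$, and $\|x_n-p\|\le CnR$. Put $t_n=(n+1)/2$, $c_n=(t_n-1)(t_{n+1}-1)=n(n-1)/4$ and
\[
\mathcal E_n=(\rho t_n^2+t_n)F_n+c_nF_{n-1}+2t_n^2\|s_n\|^2+\tfrac12\|x_{n-1}+t_nd_n-p\|^2 .
\]
The preceding bounds show that $\mathcal E_n\le Cn^2R^2$ for $n\ge3$.

Let $n\ge n_0=\lceil8/a^2\rceil$, $t=t_{n+1}$, $\tau=1/t\le a^2/4$ and $v=(1-\tau)x_n+\tau p$. Since $\nu_n=(t_n-1)/t$,
\[
t(x_{n+1}-v)=x_n+td_{n+1}-p,\qquad t(x_n+\nu_nd_n-v)=x_{n-1}+t_nd_n-p .
\]
We add Lemma \ref{msteps} to Lemma \ref{key}(2), use $F(v)\le(1-\tau)F_n$ and $F(w_n)\ge F_{n+1}$, and multiply by $t^2$. The result is
\[
\mathcal E_{n+1}\le\big(\rho t(t-1)+c_{n+1}-c_n\big)F_n+c_nF_{n-1}+2t(t-1)\|s_n\|^2+\tfrac12\|x_{n-1}+t_nd_n-p\|^2 .
\]
As $t(t-1)\le t_n^2$ and $c_{n+1}-c_n=n/2\le t_n$, we get $\mathcal E_{n+1}\le\mathcal E_n$. Thus $mt_n^2F_n\le\mathcal E_n\le Cn_0^2R^2$ for all $n\ge3$. With the bound for $F_2$, this proves (1).

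(2) Take $h=0$, $g=\varepsilon|\cdot|$ and $x_1=R$, where $\varepsilon=\frac{(1-\mu)R}{2(m+2)\lambda N}$. One application of $T_n$ moves a point by at most $\lambda\varepsilon$. Hence $|d_{n+1}|\le\mu|d_n|+(m+2)\lambda\varepsilon$, and by induction $|d_n|\le R/(2N)$. So $x_N\ge R/2$ and $F(x_N)\ge\varepsilon R/2$.
\end{proof}

We now show that two plain steps are necessary. The idea of looking for a cycle on a regular polygon comes from \cite{GTD}. The additional point for $m=1$ is that the extrapolated points can be placed at very different scales, where the function can be prescribed independently.

\begin{theorem}\label{cycle}
Theorem \ref{main} is false for $m=0$ and for $m=1$. More precisely, let $H=\mathbb R^2$, $h=0$, $\lambda_n=1$ and $\beta_n=0$. In each of the following cases there are a coercive polyhedral function $g$ and a contraction $f$ such that, for every choice of $\{\gamma_n\}$, Algorithm \eqref{alg} has an orbit of period ten outside $\Pi$:
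\begin{enumerate}
\item $m=0$, with constant $\alpha>0$ and $\theta$ such that $(\alpha,\alpha\theta)$ is close enough to $(0,1)$;
\item $m=1$, with a suitable $10$-periodic sequence $\alpha_n\in(0,1)$ and any $\theta_n$ such that $\alpha_n\theta_n\in[0.996,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=\exp(i\pi/5)$, $g_0(u)=\max_j\ip{\zeta^j}{u}$ and $\mathcal K=\{u\ne0:|\arg u|\le\pi/10\}$. Then
\begin{equation}\label{sector}
\zeta^j\in\partial g_0(\zeta^ju),\quad\text{that is,}\quad\prox_{g_0}\big(\zeta^j(u+1)\big)=\zeta^ju,\qquad u\in\mathcal K .
\end{equation}

(1) Take $g=g_0$, $\mu=\alpha\theta$ and
\[
x=\frac{1-\alpha+\alpha\zeta^2}{(1-\zeta)(1-\mu\zeta^{-1})},\qquad z=x+\theta(1-\zeta^{-1})x .
\]
As $(\alpha,\mu)\to(0,1)$, we have $x\to|1-\zeta|^{-2}>2$, $|z|\to\infty$ and $\arg z\to\arg(1-\zeta^{-1})=2\pi/5=\arg\zeta^2$. So eventually $x-1\in\mathcal K$, $\zeta^{-2}z-1\in\mathcal K$ and $|z|>|x|$. If $x_{n-1}=\zeta^{n-1}x$ and $x_n=\zeta^nx$, then $z_n=\zeta^nz$, and \eqref{sector} gives
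\[
w_n=\zeta^n\big[(1-\alpha)(x-1)+\alpha(z-\zeta^2)\big]=\zeta^nx\big[1+\mu(1-\zeta^{-1})-(1-\zeta)(1-\mu\zeta^{-1})\big]=\zeta^{n+1}x .
\]
For the contraction $f(u)=(\zeta x/z)u$ we have $f(\omega_n)=w_n$. Hence $x_{n+1}=\zeta^{n+1}x$.

(2) Put $b=6\exp(i\pi/10)$, so that $b,b+1\in\mathcal K$. Rounded to four decimals,
\[
d:=(1-\zeta^{-1})(b+1)=0.1910+4.2960\,i,\qquad e:=\zeta(b+2)-b=-0.5616+4.1756\,i .
\]
Thus $\ip de>17.83$ and $|e|^2<17.755$. Consequently,
\begin{equation}\label{ball}
\ip{\nu d-e}{e}>0.003\qquad\text{for all }\nu\in J=[0.996,1].
\end{equation}
Let $X_0$ consist of the twenty points $\zeta^jb$ and $\zeta^j(b+1)$. For $j=1,\dots,10$ in turn, we define
\begin{gather*}
p_j=\zeta^j\Big(b+\frac e{\alpha_j}\Big),\qquad v_j(\nu)=\zeta^j\Big(1+\frac{\nu d-e}{\alpha_j}\Big),\qquad X_j=X_{j-1}\cup\{p_j\},\\
g_j(u)=\max\Big\{g_{j-1}(u),\ g_{j-1}(p_j)+\max_{\nu\in J}\ip{v_j(\nu)}{u-p_j}\Big\},
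\end{gather*}
with $\alpha_j\in(0,1)$ chosen as follows. The inner maximum is attained at an endpoint of $J$, so every $g_j$ is polyhedral and Lipschitz. For fixed $u$, uniformly in $\nu\in J$,
\[
g_{j-1}(p_j)+\ip{v_j(\nu)}{u-p_j}=-\alpha_j^{-2}\ip{\nu d-e}{e}+O(\alpha_j^{-1})\qquad\text{as }\alpha_j\to0 .
\]
By \eqref{ball}, we can take $\alpha_j$ so small that $g_j=g_{j-1}$ on $X_{j-1}$. Since $g_j\ge g_{j-1}$ everywhere, every subgradient of $g_{j-1}$ at a point of $X_{j-1}$ is then a subgradient of $g_j$. Also $g_j(p_j)=g_{j-1}(p_j)$, so $v_j(\nu)\in\partial g_j(p_j)$ for all $\nu\in J$.

Let $g=g_{10}\ge g_0$ and $T=\prox_g$, and extend $\alpha_j$, $p_j$, $v_j$ periodically. By construction,
\[
T\big(\zeta^n(b+1)\big)=\zeta^nb,\qquad T\big(\zeta^n(b+2)\big)=\zeta^n(b+1),\qquad T\big(p_n+v_n(\nu)\big)=p_n\quad(\nu\in J).
\]
Suppose that $x_{n-1}=\zeta^{n-1}(b+1)$ and $x_n=\zeta^n(b+1)$. Then $z_n=p_n+v_n(\nu_n)$, and
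\[
w_n=(1-\alpha_n)\zeta^nb+\alpha_np_n=\zeta^n(b+e)=\zeta^{n+1}(b+2).
\]
For the contraction $f(u)=\frac{b+1}{b+2}u$ we have $f(w_n)=Tw_n$. Hence $x_{n+1}=\zeta^{n+1}(b+1)$.

In both cases $Tx_n\ne x_n$, so the orbit does not meet $\Pi$.
\end{proof}

Since $\prox_g$ is a gradient step for the Moreau envelope of $g$, the same cycles occur for smooth problems with $\lambda=1/L$. The next example shows that neither the bound $\mu<1$ nor the condition on $\alpha_n\beta_n$ can be dropped from Theorem \ref{main}.

\begin{example}\label{sharp}
Let $H=\mathbb R$, $g=0$, $f=0$, $\lambda_n=1$ and $\gamma_n<1$.

(1) For $h=0$ and $\alpha_n\theta_n=\mu$, the algorithm is $x_{n+1}=(1-\gamma_n)(x_n+\mu(x_n-x_{n-1}))$. Its transition matrix has determinant $(1-\gamma_n)\mu$. If $\mu>1$ and $\gamma_n\to0$, the products of these determinants tend to infinity, so some orbit is unbounded.

Let $\mu=1$ and $x_1\ne0$. The pair $(x_n,x_{n-1})$ never vanishes. In round $j=1,2,\dots$, use $\gamma_n=1/(j+1)$ for $j+1$ steps, and for one more step if the last two iterates coincide. Then use $\gamma_n=0$ until $|x_n|\ge j$. This happens because the velocity is now a nonzero constant. Condition (3) of Theorem \ref{main} holds and the orbit is unbounded.

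(2) Let $m=2$, $h(x)=\delta^2x^2/2$ and $\alpha_n=1/2$, and for the moment let $\theta_n=2$, $\gamma_n=0$. In the variables $(x_n,(x_n-x_{n-1})/\delta)$, one step is multiplication by
\[
I+\delta\begin{pmatrix}0&1\\-\Omega^2&0\end{pmatrix}+O(\delta^2),\qquad\Omega^2=3+\beta_n/2 .
\]
Use $\beta_n=0$ and $\beta_n=1$ alternately, each for $\lfloor\pi/(2\Omega\delta)\rfloor$ steps. As $\delta\to0$, the product over one period tends to $-\operatorname{diag}(\sqrt{6/7},\sqrt{7/6})$. All matrices near this one map the cone $\{(u,v):|u|\le|v|\}$ into itself and multiply $|v|$ there by at least $1.05$. Fix a small $\delta$. By continuity, the products over a period keep this property when $\theta_n=\theta<2$ is close to $2$ and $\sup\gamma_n$ is small. We obtain unbounded orbits under all the hypotheses of Theorem \ref{main} except the one on $\alpha_n\beta_n$.
\end{example}

Our results do not cover step sizes in $(1/L,2/L)$, and they do not decide whether the algorithm with $m=1$ can cycle when its parameters are constant.

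\section{Applications}

In this section, we return to three of the problems considered in \cite{AK}.

\subsection{Application to monotone inclusion problems}

For the inclusion $0\in(A+B)x$, the algorithm is run with $T_n=J^B_{\lambda_n}(I-\lambda_nA)$, where $J_\lambda^B=(I+\lambda B)^{-1}$. Here no positive bound on $\alpha_n\theta_n$ alone can replace the safeguard, whatever the number of plain steps.

\begin{theorem}
Let $m\ge1$ and $\mu\in(0,1)$. There are constants $\alpha\in(0,1)$ and $\theta=\mu/\alpha$, a maximal monotone operator $B$ on $\mathbb R^2$ with $0\in B0$, and a contraction $f$, such that \eqref{alg} with $T_n=J_1^B$ and $\beta_n=0$ has a nonconstant periodic orbit for every choice of $\{\gamma_n\}$.
\end{theorem}

\begin{proof}
In $\mathbb C$, let $\phi=2\pi/N$ and put
\[
\zeta=\exp(i\phi),\quad\sigma=\frac{(1-\mu/2)\phi}{m+1},\quad t=\frac1{1-i\sigma},\quad d=1-\zeta^{-1},\quad e=\zeta t^{-m}-t .
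\]
As $N\to\infty$, $e/d\to\mu/2$. Fix an integer $N\ge2$ such that $\varepsilon=\ip{\mu d-e}{e}>0$. Let $z=1+\mu d/\alpha$, $q=t+e/\alpha$ and
\[
\Gamma_1=\{(u,-i\sigma u):|u|\le|t|^{-m}\},\qquad\Gamma_2=\{(cq,c(z-q)):|c|=1\}.
\]
The set $\Gamma_1$ is monotone and bounded. As $\alpha\to0$, the number $\ip{q}{z-q}$ equals $\varepsilon\alpha^{-2}+O(\alpha^{-1})$. The same holds, uniformly, for $\ip{u-u'}{v-v'}$ with $(u,v)\in\Gamma_1$ and $(u',v')\in\Gamma_2$. Hence $\Gamma_1\cup\Gamma_2$ is monotone for small $\alpha$. Let $B$ be a maximal monotone extension and $T=J_1^B$. Then $Tu=tu$ for $|u|\le|t|^{-m}$, and $T(cz)=cq$ for $|c|=1$.

If $x_{n-1}=\zeta^{n-1}$ and $x_n=\zeta^n$, then $w_n=\zeta^n(t+e)=\zeta^{n+1}t^{-m}$. With the contraction $f(u)=tu$, we get $f(\omega_n)=T^mw_n=\zeta^{n+1}$, and so $x_{n+1}=\zeta^{n+1}$.
\end{proof}

\subsection{Application to convex minimization problems}

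For the algorithm of \cite{AK} with constant parameters, we obtain the exact range of the inertia.

\begin{theorem}
Let $m=2$, $\alpha_n=\alpha\in(0,1]$, $\beta_n=\beta\in[0,1]$ and $\theta_n=\theta\ge0$. The following are equivalent:
\begin{enumerate}
\item $\alpha\theta<1$;
\item for every problem \eqref{P}, every $\lambda_n=\lambda\in(0,1/L]$, every contraction $f$ and every $\gamma_n\to0$ with $\sum\gamma_n=\infty$, all orbits of \eqref{alg} converge strongly to $x^*=P_\Pi f(x^*)$.
\end{enumerate}
If $\alpha\theta<1$, the same convergence holds under the rule \eqref{safe} with an arbitrary sequence $\eta_n>0$.
\end{theorem}

\begin{proof}
This follows from Theorem \ref{main} and Example \ref{sharp}(1), since \eqref{safe} always gives $0\le\theta_n\le\theta$.
\end{proof}

\subsection{Application to image restoration problems}

Let $h(x)=\frac12\|Ax-\upsilon\|_2^2$, $g(x)=\tau\|x\|_1$ and $L=\|A\|^2$. The first experiment of \cite{AK} uses
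\[
\lambda_n=\frac n{L(n+1)},\qquad\alpha_n=\frac12,\qquad\beta_n=\gamma_n=\frac1n,\qquad\theta=0.99 .
\]
The proof in \cite{AK} controls $\|T_nz_n-z_n\|$ through a term with the factor $\beta_n(1-\beta_n)$, so it does not apply to $\beta_n=1/n$. Theorem \ref{main} does apply. It gives convergence for these parameters, with or without the safeguard, and it allows $0.99$ to be replaced by any $\theta\in[0,2)$.

Theorem \ref{fast} shows why the larger range matters. Take $\alpha_n=1/2$, $\lambda_n=1/L$, $\gamma_n=0$ and a constant $\beta_n$. Every rule with $\theta_n\le1$, including that of \cite{BT}, has $\alpha_n\theta_n\le1/2$. So its worst-case error over problems \eqref{P} is at least of order $1/n$. In contrast, $\theta_n=2(n-1)/(n+2)$ gives $F(x_n)-\min F=O(LR^2/n^2)$ at the same cost per iteration. These are worst-case statements, and we report no numerical experiments.

\end{document}
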